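Claude

*Autonomous unpublished manuscript*

UDC 518:517.948

MATHEMATICS

# CRITICAL EXPONENTS FOR DISCRETE METHODS OF THE STEEPEST-DESCENT TYPE

**Abstract.** Al'ber proved that his continuous descent method converges when $|(F'(x)F(x),F(x))|^m\ge \mathrm{const}\,\|F(x)\|^2$ with $m>2/3$, but treated its discrete versions only for $m=1$. We determine what happens for $2/3<m<1$. The derivative is assumed bounded and Lipschitz, and the step and the admissible initial residual may depend only on the constants in the hypotheses. In this sense simple iteration converges exactly for $m\ge4/5$, and for monotone operators exactly for $m\ge3/4$. The Euler scheme of the normalized method converges exactly for $m>4/5$, and the extragradient scheme for all $m>2/3$.

Let $F$ be a continuously differentiable operator in a real Hilbert space $H$. We seek a solution of

$$F(x)=0.\tag{1}$$

Write $D_x=F'(x)$ and $G(x)=(D_xF(x),F(x))$. Let $S_{\rho,x^0}$ be the ball $\|x-x^0\|\le\rho$.

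Ya. I. Al'ber $^{(1)}$ replaced positive definiteness of $D_x$ by the inequality $|G(x)|^m\ge\mathrm{const}\,\|F(x)\|^2$, that is,

$$|G(x)|\ge a\|F(x)\|^{2+\theta},\qquad \theta=2/m-2,\quad a>0.\tag{2}$$

He showed that for $m>2/3$ and a small initial residual the trajectories of $dx/dt=-F\operatorname{sign}G$, in a suitable parametrization, tend to a solution. For the two difference schemes

$$x^{n+1}=x^n-\tau\frac{\|F(x^n)\|^2}{2G(x^n)}F(x^n),\tag{3}$$

$$x^{n+1}=x^n-\alpha F(x^n)\operatorname{sign}G(x^n),\tag{4}$$

his theorems require $m=1$. We ask how much of the interval $2/3<m<1$ survives discretization. For comparison we also consider the extragradient scheme $^{(2)}$

$$y^n=x^n-\alpha F(x^n)\operatorname{sign}G(x^n),\qquad x^{n+1}=x^n-\alpha F(y^n)\operatorname{sign}G(x^n).\tag{5}$$

Convergence of (4) with a constant step is known for cocoercive operators (see the survey $^{(3)}$), under quadratic growth conditions $^{(4)}$, and near solutions where the derivative is invertible with spectrum in the open right half-plane $^{(5)}$. Discrete results based on Łojasiewicz inequalities $^{(6)}$ assume an angle or sufficient-decrease condition, and later residual methods $^{(7)}$ use a line search. None of these properties follows from (2). The usual one-step estimate calls for steps of order $\|F\|^\theta$ and gives a residual $O(n^{-1/(2\theta)})$. Below we obtain $O(n^{-1/\theta})$, the order of the continuous method, and find the exact exponents at which (4) breaks down.

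**1.** Throughout, $0<\theta<1$. The values $m=4/5$ and $m=3/4$ correspond to $\theta=1/2$ and $\theta=2/3$. Along with (2) we assume

$$\|D_x\|\le L,\qquad \|D_x-D_y\|\le M\|x-y\|,\qquad L,M>0.\tag{6}$$

For the twice continuously differentiable operators of $^{(1)}$ this holds near every point. We call $F$ monotone if $(D_xh,h)\ge0$ for all $x$ and $h$. The letters $C,c$ denote positive constants depending only on $\theta,a,L,M,\rho$, and "small" means less than such a constant.

**Definition.** A process **converges for the exponent** $m$ if, for all $a,L,M,\rho$, there are a step and a number $\varepsilon>0$ with the following property. Whenever (2), (6) hold in a ball $S_{\rho,x^0}$ of some Hilbert space and $\|F(x^0)\|\le\varepsilon$, the iterates remain in this ball and tend to a solution.

Theorems 1–5 give the following answer.

| Process | Arbitrary $F$ | Monotone $F$ |
|---|---|---|
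| (3) | if and only if $m>4/5$ | yes for $m>4/5$, no for $m<4/5$ |
| (4) | if and only if $m\ge4/5$ | if and only if $m\ge3/4$ |
| (5) | all $m>2/3$ | all $m>2/3$ |

By (2), $G$ keeps its sign on any segment containing no solutions. If $\alpha L\le1/2$, the steps of (4) and (5) are such segments. Replacing $F$ by $-F$ if necessary, we may therefore assume $G>0$ along these processes.

**Lemma 1.** *Suppose that process (4) or (5), with $\alpha L\le 1/2$, has the following property for every $\rho$. If $\varphi=\|F(x^0)\|$ is small, the residual falls to $\varphi/2$ or lower within $C\varphi^{-\theta}/\alpha$ steps, without exceeding $2\varphi$ on the way. Then for small $\|F(x^0)\|$ the iterates tend to a solution $\xi$, and*

$$\|x^0-\xi\|\le C\|F(x^0)\|^{1-\theta},\qquad \|F(x^n)\|\le C(\alpha n)^{-1/\theta},\qquad \|x^n-\xi\|\le C(\alpha n)^{-(1-\theta)/\theta}.\tag{7}$$

**Proof.** Divide the process into stages with initial residuals $\varphi_k$, where $\varphi_{k+1}\le\varphi_k/2$. The path of stage $k$ has length at most $C\varphi_k^{1-\theta}$. The whole path is thus shorter than $\rho/2$, and the property applies at every stage with radius $\rho/2$. If $n$ belongs to stage $k$, then $\alpha n\le C\sum_{j\le k}\varphi_j^{-\theta}\le C\varphi_k^{-\theta}$. The residual is then at most $2\varphi_k$, and the remaining path has length at most $C\varphi_k^{1-\theta}$. ∎

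**Theorem 1.** *Let (2), (6) hold in $S_{\rho,x^0}$ with $m>2/3$. If $0<\alpha\le1/(2L)$ and $\|F(x^0)\|$ is small, then process (5) converges and (7) holds.*

**Proof.** Consider one step, with points $x,y,x^+$ and residuals $F,F_y,F_+$. Put $\varphi=\|F\|$, so that $\varphi/2\le\|F_y\|\le3\varphi/2$. As in the monotone theory $^{(8)}$, use the identity

$$\|F_+\|^2-\|F\|^2=2(F_+-F,F_y)+\|F_+-F_y\|^2-\|F-F_y\|^2 .$$

Since $\|F_+-F_y\|\le\alpha L\|F-F_y\|$, the last two terms have a nonpositive sum. Also $F_+-F=-\alpha\bar DF_y$, where $\bar D$ is the mean of the derivative over $[x,x^+]$, and $\|\bar D-D_y\|\le3M\alpha\varphi$. Hence for small $\varphi$

$$\|F_+\|^2\le\varphi^2-2\alpha\|F_y\|^2\big(a\|F_y\|^\theta-3M\alpha\varphi\big)\le\varphi^2-\alpha a(\varphi/2)^{2+\theta}.$$

The residual is therefore halved within $C\varphi^{-\theta}/\alpha$ steps, along a path too short to leave the ball. Lemma 1 applies. ∎

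**2.** For $m>4/5$ condition (2) improves itself. A related phenomenon for the Łojasiewicz gradient inequality is described in $^{(9)}$, Remark 2.21.

**Theorem 2.** *Let (2), (6) hold in $S_{\rho,x}$ with $m>4/5$. If $\|F(x)\|$ is small, then $|G(x)|\ge c\|F(x)\|^2$. Consequently (3) converges for $m>4/5$, at a geometric rate, when $\tau$ is small.*

**Proof.** Put $\varphi=\|F(x)\|$. By Theorem 1 there is a solution $\xi$ with $\|x-\xi\|\le C\varphi^{1-\theta}\le\rho/2$. Let $D=D_\xi$ and $e(h)=F(\xi+h)-Dh$.

We first show that the spectrum of $D^*D$ misses an interval $(0,c)$. Let $\sigma^2$ belong to it, with $0<\sigma\le2M\rho$. Choose a unit vector $u$ with $\|Du\|\ge\sigma/2$ and $\|D^*Du\|\le4\sigma^2$. Put $t=\sigma/(8M)$ and $R=(DD^*+\sigma^2)^{-1}$, so that $\|D^*R\|\le1/(2\sigma)$.

On the ball $\|h\|\le2t$ we have $\|e(h)\|\le t\sigma/4$, and $e$ has Lipschitz constant $\sigma/4$. Thus $h\mapsto tu-D^*Re(h)$ is a contraction of this ball. At its fixed point,

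$$w=F(\xi+h)=tDu+\sigma^2Re(h),\qquad \|w\|\ge t\sigma/4,\qquad \|D^*w\|\le5t\sigma^2\le20\sigma\|w\|.$$

Therefore $|G(\xi+h)|\le21\sigma\|w\|^2$, and (2) gives $21\sigma\ge a(\sigma^2/32M)^\theta$. Since $2\theta<1$, we get $\sigma\ge c$.

It follows that each unit vector $v$ in the range of $D$ equals $Du$ with $\|u\|\le C$. Then $F(\xi+tu)=tv+O(t^2)$ and $G(\xi+tu)=t^2(Dv,v)+O(t^3)$. Applying (2) with a small fixed $t$ gives $|(Dv,v)|\ge c$. Finally,

$$F(x)=D(x-\xi)+O(\varphi^{2-2\theta}),\qquad D_x=D+O(\varphi^{1-\theta}).$$

As $2-2\theta>1$, the first assertion follows. It shows that one step of (3) multiplies the residual by at most $(1-\tau+C\tau^2)^{1/2}+C\tau^2\varphi$, which proves the second. ∎

**3.** We turn to the main result.

**Theorem 3.** *Let (2), (6) hold in $S_{\rho,x^0}$, and suppose that either*

*A) $m\ge4/5$, or*

*B) $m\ge3/4$ and $F$ is monotone in this ball.*

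*There are $\alpha_0,\varepsilon>0$, depending only on $m,a,L,M,\rho$, such that for $0<\alpha\le\alpha_0$ and $\|F(x^0)\|\le\varepsilon$ process (4) converges and (7) holds.*

Put $\gamma=1/2$ in case A and $\gamma=2/3$ in case B. Since $\theta\le\gamma$ and $\|F\|\le1+L\rho$ in the ball, (2) also holds with exponent $\gamma$ and a smaller $a$.

A step of (4) changes $\|F\|^2$ by approximately $-2\alpha G+\alpha^2\|D_xF\|^2$. The second term need not be dominated by the first (Remark 1). We show that it is dominated on average along the iterates. The first lemma extracts information from (2) at points off the trajectory.

**Lemma 2.** *Let the hypotheses of Theorem 3 hold in $S_{\rho,x}$. Let $\varphi=\|F(x)\|$ be small, $G(x)>0$ and $D=D_x$. There is a bounded nonnegative quadratic form $Q$ on $\mathbb R\oplus H$ such that*

$$Q(1,u)\le C\big(G(x)+|G(x+u)|\big)\quad\text{if}\quad\|u\|\le12\varphi^{1-\gamma/2},\ \ \|F(x+u)\|\le4\varphi,\tag{8}$$

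$$\|Du\|^4\le C\|u\|^2\,Q(0,u)\quad\text{for all }u\in H.\tag{9}$$

**Proof.** Write $F=F(x)$, $G=G(x)$, $q(v)=(Dv,v)$ and $\delta=G/\varphi^2\le L$. By (2),

$$\varphi^{2+\gamma}\le CG,\qquad G^{\gamma/(2+\gamma)}\le C\delta .$$

With a constant $B\ge 1$ to be chosen, set

$$\Pi(s,u)=s^2G+\delta\|Du\|^2+\varphi^{2\gamma}\|u\|^2,\qquad Q(s,u)=q(sF+Du)+B\,\Pi(s,u).$$

For $w=F(x+h)$ we have $\|w-F-Dh\|\le M\|h\|^2/2$ and

$$|G(x+h)-q(w)|\le M\|h\|\,\|w\|^2.\tag{10}$$

In case A we shall use

$$|q(w)-q(F+Dh)|\le C\|h\|^2(\|w\|+\|h\|^2).\tag{11A}$$

In case B the form $q$ is nonnegative, so

$$q(w)\le2q(F+Dh)+C\|h\|^4,\qquad q(F+Dh)\le2q(w)+C\|h\|^4.\tag{11B}$$

*Positivity.* We show that $Q\ge\Pi$ for a suitable $B$. In case B take $B=1$. In case A fix $u\ne0$ and put

$$t_1=\eta\min\{\varphi/\|Du\|,\ \varphi^{1/2}/\|u\|\},$$

where $\eta$ is a small constant. For $|t|\le t_1$ we have $\|F(x+tu)-F\|\le\varphi/2$, and hence $G(x+tu)>0$. Note that $2|t|\,\|u\|\varphi^2\le\varphi\|u\|^2t^2+\varphi^3$. So (10) and (11A) show that the quadratic polynomial

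$$p(t)=q(F+tDu)+C\varphi\|u\|^2t^2+CG$$

is nonnegative on $[-t_1,t_1]$.

The inequalities $p(\pm t_1)\ge0$ bound its linear coefficient, and they imply $p(t)+p(0)t^2/t_1^2\ge0$ for all real $t$. Moreover,

$$p(0)/t_1^2\le C(\delta\|Du\|^2+\varphi\|u\|^2).$$

Taking $t=1$, we get $Q(1,u)\ge\Pi(1,u)$ for a large constant $B$. Homogeneity and continuity give $Q\ge\Pi$ everywhere.

*Inequality (8).* Here $\|Du\|\le C\varphi$, so $\Pi(1,u)\le CG$. The error terms in (10), (11A) and (11B) are at most $C\varphi^{3-\gamma/2}$, $C\varphi^{5/2}$ and $C\varphi^{8/3}$, respectively. In the relevant case each is at most $C\varphi^{2+\gamma}\le CG$.

*Inequality (9).* Let $\|u\|=1$ and $\sigma=\|Du\|\in(0,L]$. Choose the sign of $u$ so that $(F,Du)\ge0$. Put $t=\eta\sigma^{2/\gamma-1}$, with a new constant $\eta$ so small that $t\le\rho$ and $Mt\le\sigma$.

For $0\le t'\le t$ we have $\|F+t'Du\|\ge\max\{\varphi,t'\sigma\}$, and the Taylor remainder is at most $t'\sigma/2$. Thus $[x,x+tu]$ contains no solutions, $G(x+tu)>0$, and $w=F(x+tu)$ satisfies

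$$\|w\|\ge t\sigma/2=\eta\sigma^{2/\gamma}/2 .$$

Take $h=tu$ in (10), (11A) and (11B). Divided by $\|w\|^{2+\gamma}$, their error terms are at most $C\eta^{1-\gamma}$, $C\eta^{1/2}$ and $C\eta^{4/3}$, respectively. Fix $\eta$ so small that they are absorbed by the lower bound (2) for $G(x+tu)$. Then

$$c\,\sigma^{4/\gamma+2}\le q(F+tDu)\le Q(1,tu)\le CG+2\eta^2\sigma^{4/\gamma-2}Q(0,u).$$

So either $\sigma^4\le CQ(0,u)$, or $\sigma^2\le CG^{\gamma/(2+\gamma)}\le C\delta$. In the latter case $\sigma^4\le C\delta\sigma^2\le CQ(0,u)$ as well. ∎

**4.** Write $F_n=F(x^n)$, $G_n=G(x^n)$ and $\Delta_n=\|D_{x^n}F_n\|^2$. The next proof uses a cutoff in time followed by the Fourier transform. This device is borrowed from the derivation of observability inequalities from resolvent estimates $^{(10)}$.

**Lemma 3.** *Under the hypotheses of Theorem 3, let $\alpha\le 1$ and let $\varphi$ be small. Suppose that the iterates $x^0,\dots,x^N$ of (4) lie in $S_{\rho/2,x^0}$, with $\varphi/2\le\|F_n\|\le2\varphi$ and $G_n>0$. Then*

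$$\sum_{n=0}^N\Delta_n\le C\sum_{n=0}^NG_n+C\varphi^2/\alpha.\tag{12}$$

**Proof.** Consider an interval of indices $I=[l,l+3k]\subset[0,N]$ with middle third $I'=[l+k,l+2k]$. Suppose that $T=\alpha k\le\varphi^{-\gamma/2}$. We first prove that

$$\sum_{I'}\Delta_n\le C\sum_IG_n+Ck\varphi^2/T^2.\tag{13}$$

Let $x$ be an iterate with index in $I$ at which $G$ is least. Take $D$ and $Q$ from Lemma 2 at $x$, with radius $\rho/2$, and put $U_n=(1,x^n-x)$. For $n\in I$ we have $\|x^n-x\|\le6T\varphi$, so (8) gives $Q(U_n)\le CG_n$.

Let $\chi_n$ equal 1 on $I'$, vanish at the ends of $I$ and outside $I$, and be linear on the two outer thirds. Then $\chi_n'=(\chi_{n+1}-\chi_n)/\alpha$ satisfies $|\chi_n'|\le1/T$. From (4),

$$\frac{\chi_{n+1}U_{n+1}-\chi_nU_n}{\alpha}=-(0,\chi_nF_n)+R_n,\qquad R_n=\chi_n'U_{n+1},$$

$$\frac{\chi_{n+1}F_{n+1}-\chi_nF_n}{\alpha}=-D\chi_nF_n+r_n .$$

Here $r_n$ is supported in $I$. By (6) and $\varphi T^2\le1$,

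$$\|r_n\|\le2\varphi/T+12M\varphi^2T\le C\varphi/T .$$

Complexify the spaces and extend $Q$ to a Hermitian form. Inequality (9) persists, by Cauchy's inequality. Let $W,w,R,r$ be the Fourier transforms $\sum_n(\cdot)_ne^{-int}$ of $\chi_nU_n$, $\chi_nF_n$, $R_n$, $r_n$. With $z=(e^{it}-1)/\alpha$, the two identities become

$$(0,w)=R-zW,\qquad Dw=r-zw .$$

We claim that for every $t$

$$\|Dw\|^2\le C\big[T^{-2}\|w\|^2+\|r\|^2+Q(W)+T^2Q(R)\big].\tag{14}$$

This is clear if $|z|\le1/T$ or $\|Dw\|\le\|r\|$. Otherwise $|z|\,\|w\|\le2\|Dw\|$, and (9) gives

$$\|Dw\|^2\le C|z|^{-2}Q(0,w)\le C\big[Q(W)+T^2Q(R)\big].$$

Integrate (14) and apply Parseval's identity. Since $\|(D_{x^n}-D)F_n\|\le C\varphi/T$ on $I$, we obtain (13).

It remains to cover $[0,N]$. Let $K$ be the largest power of two with $\alpha K\le\varphi^{-\gamma/2}$. We use intervals $I'=[jk,(j+1)k]$ with $j$ an integer, and classify the indices by their distance from $\{0,N\}$.

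- Indices at distance at least $4K$ are covered by intervals with $k=K$. For these, the last term of (13) is at most $CK\varphi^{2+\gamma}\le C\sum_IG_n$.
- For each power of two $k$ with $1/\alpha\le k<K$, the indices at distance in $[4k,8k)$ are covered by at most ten intervals of length $k$. The corresponding $I$ lie at distances between $2k$ and $10k$. The last terms of (13) add up to at most $C\sum_k\varphi^2/(\alpha^2k)\le C\varphi^2/\alpha$.
- There remain at most $C/\alpha$ indices, and for each of them $\Delta_n\le4L^2\varphi^2$.

Every index lies in a bounded number of the intervals $I$ used. Summation gives (12). ∎

**Proof of Theorem 3.** Put $\varphi=\|F_0\|$ and suppose that the hypotheses of Lemma 3 hold up to index $N$. By Taylor's formula,

$$\|F_{n+1}\|^2\le\|F_n\|^2-2\alpha G_n+\alpha^2\Delta_n+C\alpha^2\varphi^3,$$

and $\varphi^3\le CG_n$. Summing and using (12), we get for small $\alpha$

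$$\|F_{N+1}\|^2\le(1+C\alpha)\varphi^2-(2\alpha-C\alpha^2)\sum_{n\le N}G_n\le2\varphi^2-\alpha(N+1)a(\varphi/2)^{2+\theta}.$$

Hence $\|F_{N+1}\|\le2\varphi$ and $\alpha(N+1)\le C\varphi^{-\theta}$. In particular, $\|x^{N+1}-x^0\|\le C\varphi^{1-\theta}\le\rho/2$. The induction continues until the residual falls to $\varphi/2$, which must happen within $C\varphi^{-\theta}/\alpha$ steps. Lemma 1 completes the proof. ∎

**Remark 1.** Theorem 3 covers operators that are not cocoercive. In $\ell^2$ let

$$F(x)=Ax+\|x\|x,\qquad A=\bigoplus_{k\ge1}\begin{pmatrix}\omega_k^4&\omega_k\\-\omega_k&1\end{pmatrix},\qquad\omega_k=2^{-k}.$$

The inequality $(A^2u,Au)\ge c\|Au\|^4/\|u\|^2$ holds in each block, hence in $\ell^2$ by Cauchy's inequality. With $r=\|x\|$ and $\varphi=\|F(x)\|$ we have $G\ge(AF,F)+r\varphi^2$. This gives $G\ge\varphi^{5/2}/2$ if $\varphi\le4r^2$, and $G\ge c\varphi^2(\varphi^2/r^2+r)\ge c\varphi^{8/3}$ otherwise. So case B applies near zero.

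However, let $x\to0$ with $Ax$ directed along the first axis of block $k$. Then $G/\varphi^2\to\omega_k^4$, whereas $\|D_xF\|^2/\varphi^2\to\omega_k^2+\omega_k^8$. Thus for every $\alpha$ there are points arbitrarily near the solution at which a step of (4) increases the residual.

**5.** We now show that the exponents are sharp, beginning with monotone operators. Complex spaces are regarded as real ones, and $\omega_k=2^{-k}$.

**Theorem 4.** *For each $m\in(2/3,4/5)$ there is a twice continuously differentiable monotone operator on $\ell^2$ that satisfies (2), (6) for $\|x\|\le2$, has the unique zero $\xi=0$, and has the following properties. For every $\tau>0$, process (3) fails to converge to $\xi$ from some points arbitrarily close to $\xi$. If $m<3/4$, the same is true of (4) for every $\alpha>0$.*

**Proof.** Choose $s\in(1,2)$ and $d>1$ with $1/s+1/d=1/\theta$. If $\theta>2/3$, take $s$ so close to 1 that $d>2$. On complex $\ell^2$ put

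$$F(x)_k=(\omega_k^d+i\omega_k+r^s)\,x_k,\qquad r=\|x\|,\quad k\ge1 .$$

The map $x\mapsto r^sx$ is of class $C^2$, and its derivative lies between $r^sI$ and $(1+s)r^sI$. So $F$ is monotone, (6) holds for $r\le2$, and

$$G\ge\sum_k(\omega_k^d+r^s)\,|F(x)_k|^2 .$$

For $0<r\le2$ put $\varphi=\|F(x)\|$ and $t=\varphi/(5r)\le1$. If $r^s\ge t$, then $r^s\ge t^d$. If $r^s<t$, the components with $\omega_k\le t$ contribute at most $9t^2r^2<\varphi^2/2$ to $\varphi^2$. In both cases

$$G\ge\tfrac12(r^s+t^d)\varphi^2\ge\tfrac12(rt)^\theta\varphi^2=\tfrac12\,5^{-\theta}\varphi^{2+\theta},$$

which is (2).

Each complex coordinate axis is invariant under (3) and (4). On the axis with $\omega=\omega_k$, a step multiplies $x$ by the nonzero number $1-h\mu$. Here $\mu=\omega^d+r^s+i\omega$, and $h=\tau\varphi^2/(2G)$ or $h=\alpha$. The norm increases if $h|\mu|^2>2\operatorname{Re}\mu$. For $0<r^s\le\omega^d$ it therefore suffices that $h>4\omega^{d-2}$.

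For (3) we have $h\ge\tau/(8\omega^d)$ in this region, so the condition holds for large $k$ because $d>1$. For (4) it holds for large $k$ if $d>2$. No nonzero orbit on such an axis can tend to zero. ∎

**6.** Without monotonicity, process (4) fails immediately below $m=4/5$.

**Theorem 5.** *Let $2/3<m\le4/5$. There is a sequence of $C^\infty$ operators $F_J$ on $\mathbb C^{J+3}$, with $F_J(0)=0$, that satisfy (2), (6) for $\|X\|\le2$ with common constants and have the following properties. For every $\tau\in(0,4)$ and all large $J$, process (3) has an orbit on which the residual norm is a nonzero constant. If $m<4/5$, the same is true of (4) for every $\alpha>0$. These orbits shrink to $0$ as $J\to\infty$.*

For $\tau\ge4$, process (3) already fails for $F(x)=x$.

**Proof.** *Construction.* Fix $\eta\in(0,1/2)$ and put $d=\theta(2-\eta)/(1-\theta)>1$. If $\theta>1/2$, take $\eta$ so small that $d>2$. Let

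$$p_j=\omega_j^\eta\quad(0\le j\le J),\qquad\omega=\omega_J,\qquad p=p_J,\qquad\nu_1=\omega^2/p,\qquad\nu_0=\omega^{d+1-\eta}<\nu_1 .$$

Then $p\nu_0/\omega=(\omega\nu_0)^\theta=\omega^d$. For $X=(y_0,\dots,y_J,z,b)$ put

$$\nu=(\|X\|^2+\nu_0^2)^{1/2},\qquad\lambda=\frac{\beta\omega\nu}{\nu+\nu_1},\qquad\kappa=\lambda/p,$$

where $\beta\le1/2$ is a small constant. Define $F=F_J=(u_0,\dots,u_J,v,e)$ by

$$u_j=(\omega_j+\nu)y_j+p_jb,\qquad v=(i\omega+\nu)z+pb,\qquad e=\kappa\,(v-u_J).$$

In this proof $C,c$ are independent of $J$, which is assumed large, and $\|X\|\le2$.

*Condition (6).* The first and second derivatives of $\nu$ have norms at most $1$ and $1/\nu$, and $\sum p_j^2\le C$. This settles the components $u$ and $v$.

The function $\ell=v-u_J=(i\omega+\nu)z-(\omega+\nu)y_J$ satisfies

$$|\ell|\le C\nu(\omega+\nu),\qquad\|\ell'\|\le C(\omega+\nu),\qquad\|\ell''\|\le C .$$

As a function of $\nu$, the factor $\kappa$ satisfies $\nu\kappa'\le\kappa\le1$, $\ \omega\kappa'\le1$ and $\nu|\kappa''|\le2\kappa'$. So the first two derivatives of $e=\kappa\ell$ are bounded as well.

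*Condition (2).* Put $\varphi=\|F\|$, $\psi^2=\|u\|^2+|v|^2$ and $E=\sum\omega_j|u_j|^2$. Then $|e|\le2\kappa\psi$, so $\varphi=(1+o(1))\psi$ as $J\to\infty$. Also $\varphi\le C\nu$. Let a dot denote differentiation in the direction $F$, so that $\dot\nu=(X,F)/\nu$. Direct computation gives

$$G=E+\nu\psi^2+\lambda\,(v-u_J,\,v+\sigma)+\dot\nu\,[\nu\dot\nu-(b,e)]+(e,\dot e),\qquad\sigma=p^{-1}\sum_jp_ju_j .$$

Since $\eta<1/2$, Cauchy's inequality gives $|\sigma|^2+|u_J|^2\le CE/\omega$. As $\lambda\le\beta\omega$, for small $\beta$ the third term is at least

$$\tfrac\lambda2\big(|v|^2-|\sigma|^2-|u_J|^2\big)\ge\tfrac\lambda2|v|^2-\tfrac12E .$$

The fourth term is at least $-\nu|e|^2/4$. Further, $|\dot e|\le C\kappa\varphi$. So the last two terms together are at least $-C\kappa^2\psi^2\ge-C\omega^{1-2\eta}\lambda\psi^2$. Using $E\ge2\lambda\|u\|^2$, we obtain for large $J$

$$G\ge\tfrac14E+\big(\nu+\tfrac14\lambda\big)\psi^2.\tag{15}$$

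Let $\Lambda$ be a large constant, and suppose first that $\psi\le\Lambda\nu(\omega+\nu)$. Then (2) follows from (15) and the inequality $\nu+\lambda\ge c[\nu(\omega+\nu)]^\theta$, which we check in three ranges.

- For $\nu\ge\omega$ it holds because $2\theta\ge1$.
- For $\nu_1\le\nu\le\omega$ it holds because $\lambda\ge\beta\omega/2$.
- For $\nu_0\le\nu\le\nu_1$ we have $\lambda\ge\beta p\nu/(2\omega)\ge\frac\beta2(\omega\nu)^\theta$, by the choice of $\nu_0$.

Now suppose that $t=\psi/(\Lambda\nu)>\omega+\nu$. For large $\Lambda$ we have $t\le1$. Let $k$ be the largest index with $\omega_k\ge t$, so that $\omega_k<2t$. Then

$$|u_j-p_jb|\le3t|y_j|\quad(j\ge k),\qquad|v-pb|\le2t|z| .$$

In particular, $p_k|b|\le|u_k|+3t\nu$. Since $p^2+\sum_{j>k}p_j^2\le Cp_k^2$, it follows that

$$|v|^2+\sum_{j>k}|u_j|^2\le C|u_k|^2+C\psi^2/\Lambda^2,$$

with $C$ independent of $\Lambda$. Fixing $\Lambda$ large gives $\psi^2\le C\sum_{j\le k}|u_j|^2\le CE/t$. By (15),

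$$G\ge c(t+\nu)\psi^2\ge c\,\psi^{5/2}\ge c\,\varphi^{2+\theta}.$$

Thus (2) holds in both cases.

*Invariant circles.* For fixed $\nu$ the formulas for $F$ define a complex-linear map $A_\nu$, and $F'(0)=A_{\nu_0}$. Let $\zeta$ be the root near $i$ of

$$(\zeta-i)(\zeta-1)=(i-1)\lambda/\omega .$$

Substitution shows that

$$y_j=\frac{p_j}{\omega\zeta-\omega_j},\qquad z=\frac{p}{\omega(\zeta-i)},\qquad b=1$$

is an eigenvector of $A_\nu$ with eigenvalue $\mu=\nu+\omega\zeta$. For small $\beta$ we have $|\mu-(\nu+\lambda+i\omega)|\le\lambda/2$.

For $\nu>\nu_0$, multiply this eigenvector by a positive number so that $\|X_\nu\|^2=\nu^2-\nu_0^2$. Then $F(X_\nu)=\mu X_\nu$. The operator $F$ commutes with multiplication by unimodular numbers. Hence on the circle through $X_\nu$ a step is multiplication by $1-h\mu$, where $h=\tau\varphi^2/(2G)$ or $h=\alpha$. The circle is invariant if the continuous function

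$$\Phi(\nu)=\frac{h|\mu|^2}{2\operatorname{Re}\mu}$$

equals 1.

As $\nu\downarrow\nu_0$, we have $G/\varphi^2\to\operatorname{Re}\mu(\nu_0)\le3\omega^d$, while $|\mu|\ge\omega/2$. The limit of $\Phi$ is therefore at least $c\tau\omega^{2-2d}$ for (3) and at least $c\alpha\omega^{2-d}$ for (4). In the cases stated in the theorem it exceeds 1 for large $J$.

At $\nu=\omega^{1/2}$ we have $\mu=(1+o(1))\nu$, and $G\ge(1-o(1))\nu\varphi^2$ by (15). So $\Phi\le\tau/4+o(1)$ for (3), and $\Phi=o(1)$ for (4). Consequently $\Phi(\nu)=1$ for some $\nu\in(\nu_0,\omega^{1/2})$. On this circle the residual norm is the constant $|\mu|\,\|X_\nu\|>0$. ∎

**7.** The values $4/5$ and $3/4$ are those given by Al'ber's formula $m=2k/(3k-1)$ for solutions of multiplicity $k=2$ and $k=3$. The example $F(x)=x^2$ on the line shows that Theorem 2 does not extend to $m=4/5$.

One entry of the table is left undecided: process (3) for monotone operators at exactly $m=4/5$. The example of Theorem 4 is infinite-dimensional. Theorem 5 uses a sequence of growing dimension, so it does not exclude a step chosen separately for each operator. We make no claim about the critical exponents in a fixed dimension or under bounds on higher derivatives.
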